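# A Short Proof of Logarithmic Sample Complexity for $L_{q<1}$-Constrained Logistic Regression with Bounded Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the sample complexity theorem of Kabán and Durrant for fractional-norm regularised logistic regression. Take i.i.d. data with $m$ features in $[-1,1]$ and a fixed constraint $\|\boldsymbol w\|_q\le A$, where $0<q\le1$. We show that with $64A^2\epsilon^{-2}\log(3m/\delta)$ examples, with probability at least $1-\delta$, every global minimiser of the training logloss is within $\epsilon$ of the best feasible expected logloss. This sample size is smaller than the one in their theorem. The rate is already known from Rademacher analysis. Our contribution is the proof, which needs no covering numbers, symmetrisation, contraction lemma or bounded-differences inequality. It rests on the observation that adding an example to the training set cannot decrease the margin of that example.

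## 1 $L_{q<1}$-Regularised Logistic Regression

Let $z=\{(\boldsymbol x_j,y_j)\}_{j=1}^n$ be an i.i.d. sample from a distribution $P$ on $[-1,1]^m\times\{-1,1\}$. The *margin* of a weight vector $\boldsymbol w$ on an example $(\boldsymbol x,y)$ is $t=y\boldsymbol w^T\boldsymbol x$, and its logloss there is
$$\ell(t)=\log(1+e^{-t}).$$
For fixed $0<q\le1$ and $A\ge0$, the learning problem is
$$\min_{\boldsymbol w\in W}\ \sum_{j=1}^n\ell(y_j\boldsymbol w^T\boldsymbol x_j),\qquad W=\Big\{\boldsymbol w\in\mathbb R^m:\ \|\boldsymbol w\|_q=\Big(\sum_{i=1}^m|w_i|^q\Big)^{1/q}\le A\Big\}.\tag{1}$$
No model is assumed for the labels, and $W$ need not be convex.

For $q=1$, Ng [11] showed that the required sample size grows logarithmically with $m$. Kabán and Durrant [5] stated an explicit bound for $q<1$, reproduced in (4) below. Their argument combines a uniform deviation inequality with the covering number bound of Zhang [14].¹

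The simplest earlier proof that we know uses Rademacher complexity [2,7]. It is presented in [12, Ch. 26], and the same method is followed in the recent text [1]. It applies McDiarmid's inequality to the largest deviation over $W$, symmetrises with a ghost sample and random signs, removes the loss by the Ledoux–Talagrand contraction lemma [10, Thm. 4.12], and finishes with a maximal inequality over the $m$ features. This gives a sample size of order $A^2\epsilon^{-2}\log(2m/\delta)$. McDiarmid's inequality can be avoided by working with exponential moments, but symmetrisation and contraction are still needed.

Our proof compares minimisers on samples that differ by one example, and its ingredients have precedents. The comparison itself underlies the "be the leader" lemma of Kalai and Vempala [8]. Suggala and Netrapalli [13] exploit the monotonicity of non-convex minimisers under a linear perturbation. Expressing generalisation through the effect of one example is the basis of stability analysis [3]. Poisson sample sizes go back at least to Kac [6], and Haghtalab et al. [4] use them to study the stability of perturbed empirical minimisers. The Poisson identity that we derive is a case of the Mecke formula [9, Thm. 4.1]. What we have not found elsewhere is the use of margin monotonicity, together with this identity, to bound the failure probability directly. None of the cited results is assumed in the proof.

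> ¹ Equation (40) of [5] enters the covering bound as $2^{64A^2/\epsilon^2+1}(2m+1)$, whereas the lemma quoted there gives $(2m+1)^{\lceil 64A^2/\epsilon^2\rceil}$. With this correction, that argument multiplies $\log(2m+1)$ by a term of order $A^2/\epsilon^2$, where (4) adds them. We prove the stronger, additive statement as printed.

## 2 Analysis

Write $er_P(\boldsymbol w)=E[\ell(y\boldsymbol w^T\boldsymbol x)]$ for the expected logloss, and $opt_P=\min_{\boldsymbol w\in W}er_P(\boldsymbol w)$. Let $L(z)$ denote any global solution of (1). The setting is that of Theorem 1 in [5], whose training set size $n_1$ is our $n$. In particular, $A$ is fixed, the minimisation is exact, and the normalisation $\|\boldsymbol x\|_\infty\le1$ is the one imposed in their proof.

**Theorem 1.** *Let $0<q\le1$, $A\ge0$, $\epsilon>0$, $0<\delta<1$ and $m,n\ge1$, and let $P$ be any distribution on $[-1,1]^m\times\{-1,1\}$. If*
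$$n\ \ge\ \frac{64A^2}{\epsilon^2}\log\frac{3m}{\delta},\tag{2}$$
*then with probability at least $1-\delta$, every global solution $L(z)$ of (1) satisfies*
$$er_P(L(z))\le opt_P+\epsilon.\tag{3}$$
*In particular, this holds whenever*
$$n\ \ge\ \frac{2048(A+1)^2}{\epsilon^2}\Big[\log\frac{8(2m+1)}{\delta}+\frac{256A^2}{\epsilon^2}+1\Big].\tag{4}$$

Condition (4) implies (2) by comparing terms. The remaining case $\delta\ge1$ allowed in [5] is vacuous. The full proof is in the Appendix.

The idea is as follows. If we add one example and refit, the loss on that example can only fall, so its margin $t$ can only rise. Hence $\ell(t)+t=\log(1+e^t)$ can only rise. In other words, the fit gains no more in logloss on its training points than it gains in margin. The margin is linear in $\boldsymbol w$, so this last gain is controlled by Hölder's inequality. A Poisson sample size lets us average the comparison exactly.

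**Comments.** It is worth matching the four steps of the Appendix against the Rademacher proof.

- Step 1 replaces the contraction lemma. In place of an induction over the sample involving suprema, we add two inequalities.
- Step 2 replaces symmetrisation by a shift of index in a Poisson sum.
- Step 3 is the usual exponential bound over $2m$ signed features, which both proofs need. Here it yields the tail bound at once, with no separate concentration argument.
- Step 4 is the only extra cost: Chebyshev's inequality returns us to a fixed sample size.

Suppose that a target vector has $r$ non-zero entries, each at most $K$ in absolute value. It is then feasible for $A=r^{1/q}K$, and (2) reads $n\ge64\,r^{2/q}K^2\epsilon^{-2}\log(3m/\delta)$. So, for fixed $q$, we recover the conclusion of [5] that the cost is polynomial in the number of relevant features and logarithmic in the total number.

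## 3 Conclusions

For bounded features and a fixed $L_q$ constraint, we derived the sample complexity bound of [5] from the monotonicity of one margin and elementary properties of the Poisson distribution.

**A Word about Scope.** The argument applies unchanged to any non-empty compact subset of the $L_1$ ball of radius $A$, and to any strictly decreasing, 1-Lipschitz loss of the margin. The Rademacher method remains more general, since it gives uniform convergence and allows non-monotone losses. Theorem 1 needs neither. We have not tried to optimise the constant 64.

## Appendix

### Proof of Theorem 1

The case $A=0$ is trivial, so let $A>0$. Every $\boldsymbol w\in W$ has $\|\boldsymbol w\|_1\le A$, because $|w_i|/A\le1$ gives $\sum_i|w_i|/A\le\sum_i(|w_i|/A)^q\le1$.

Put $\boldsymbol u_j=y_j\boldsymbol x_j\in[-1,1]^m$, and extend these to an infinite i.i.d. sequence, with generic term $\boldsymbol u$ and mean $\boldsymbol\mu$. Let $\boldsymbol w^*$ minimise $er_P$ on the compact set $W$, and define
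$$d(\boldsymbol w,\boldsymbol u)=\ell(\boldsymbol w^T\boldsymbol u)-\ell(\boldsymbol w^{*T}\boldsymbol u),\qquad R(\boldsymbol w)=E\,d(\boldsymbol w,\boldsymbol u),\qquad D_k(\boldsymbol w)=\sum_{j=1}^k d(\boldsymbol w,\boldsymbol u_j).$$
Since $\ell$ is 1-Lipschitz, $|d|\le2A$. The bad vectors form the compact set $V=\{\boldsymbol w\in W:R(\boldsymbol w)\ge\epsilon\}$. As $D_n(L(z))\le D_n(\boldsymbol w^*)=0$, it suffices to show that the event
$$F=\{D_n(\boldsymbol w)\le0\text{ for some }\boldsymbol w\in V\}$$
has probability at most $\delta$. We may assume $V\neq\emptyset$, so that $\epsilon\le2A$. With $\lambda=\epsilon/(8A)\le1/4$, condition (2) gives
$$n\lambda^2\ge\log(3m/\delta)>1.\tag{5}$$

We let the bad vectors compete against $\boldsymbol w^*$ with a head start. For $k\ge0$, let $\boldsymbol v_k$ be the lexicographically first minimiser² of
$$J_k(\boldsymbol w)=D_k(\boldsymbol w)-\tfrac{n\epsilon}{2}\,\mathbf 1_V(\boldsymbol w)\qquad\text{over }V\cup\{\boldsymbol w^*\}.$$
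Note that $J_k(\boldsymbol w^*)=0$, and that $\boldsymbol v_k$ is a symmetric function of $\boldsymbol u_1,\dots,\boldsymbol u_k$. Let $N$ be Poisson with mean $n$, independent of the data, and let $B=\{\boldsymbol v_N\in V\}$. Steps 1–3 bound $\Pr(B)$, and Step 4 compares it with $\Pr(F)$.

**Step 1. Adding an example cannot decrease its margin.** Adding the inequalities $J_{k+1}(\boldsymbol v_{k+1})\le J_{k+1}(\boldsymbol v_k)$ and $J_k(\boldsymbol v_k)\le J_k(\boldsymbol v_{k+1})$ gives $\ell(\boldsymbol v_{k+1}^T\boldsymbol u_{k+1})\le\ell(\boldsymbol v_k^T\boldsymbol u_{k+1})$. As $\ell$ is strictly decreasing, $\boldsymbol v_{k+1}^T\boldsymbol u_{k+1}\ge\boldsymbol v_k^T\boldsymbol u_{k+1}$. As $\ell(t)+t$ is increasing, the bounded function $f(\boldsymbol w,\boldsymbol u)=d(\boldsymbol w,\boldsymbol u)+(\boldsymbol w-\boldsymbol w^*)^T\boldsymbol u$ therefore satisfies
$$f(\boldsymbol v_{k+1},\boldsymbol u_{k+1})\ge f(\boldsymbol v_k,\boldsymbol u_{k+1}).\tag{6}$$

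**Step 2. Averaging.** The probabilities $p_k=\Pr(N=k)$ obey $(k+1)p_{k+1}=np_k$. We use the symmetry of $\boldsymbol v_{k+1}$, then (6), then the independence of $\boldsymbol v_k$ and $\boldsymbol u_{k+1}$:
$$\begin{aligned}
E\sum_{j=1}^N f(\boldsymbol v_N,\boldsymbol u_j)&=\sum_{k\ge0}(k+1)p_{k+1}\,E f(\boldsymbol v_{k+1},\boldsymbol u_{k+1})\\
&\ge n\sum_{k\ge0}p_k\,E f(\boldsymbol v_k,\boldsymbol u_{k+1})\ =\ n\,E\big[R(\boldsymbol v_N)+(\boldsymbol v_N-\boldsymbol w^*)^T\boldsymbol\mu\big].
\end{aligned}$$
With $\boldsymbol S=\sum_{j=1}^N\boldsymbol u_j-n\boldsymbol\mu$, this rearranges to
$$E\big[nR(\boldsymbol v_N)-D_N(\boldsymbol v_N)\big]\le E\big[(\boldsymbol v_N-\boldsymbol w^*)^T\boldsymbol S\big].\tag{7}$$
Outside $B$ we have $\boldsymbol v_N=\boldsymbol w^*$, and both brackets vanish. On $B$ we have $R(\boldsymbol v_N)\ge\epsilon$ and, since $J_N(\boldsymbol v_N)\le0$, also $D_N(\boldsymbol v_N)\le n\epsilon/2$. So on $B$ the left bracket is at least $n\epsilon/2=4An\lambda$, while the right bracket is at most $2A\|\boldsymbol S\|_\infty$. Thus
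$$E\big[\mathbf 1_B\,(\|\boldsymbol S\|_\infty-2n\lambda)\big]\ge0.\tag{8}$$

**Step 3. The event $B$ is unlikely.** For $s=\pm\lambda$ and each feature $i$, conditioning on $N$ and using $e^t\le1+t+t^2$ for $|t|\le1$ gives
$$E\,e^{sS_i}=\exp\big(n\,E[e^{su_i}-1-su_i]\big)\le e^{n\lambda^2},$$
where $u_i$ is the $i$-th coordinate of $\boldsymbol u$. Summing over $i$ and both signs, $E\,e^{\lambda\|\boldsymbol S\|_\infty}\le2m\,e^{n\lambda^2}$. Now (8), the inequality $1+t\le e^t$, and (5) yield
$$\Pr(B)\le E\big[\mathbf 1_B\,(1+\lambda\|\boldsymbol S\|_\infty-2n\lambda^2)\big]\le E\,e^{\lambda\|\boldsymbol S\|_\infty-2n\lambda^2}\le2m\,e^{-n\lambda^2}\le\tfrac23\delta.\tag{9}$$

**Step 4. Back to $n$ examples.** Suppose that $F$ occurs, with witness $\boldsymbol w\in V$, and that $|N-n|<2n\lambda$. Then
$$D_N(\boldsymbol w)\le D_n(\boldsymbol w)+2A|N-n|<4An\lambda=n\epsilon/2.$$
Hence $J_N(\boldsymbol w)<0=J_N(\boldsymbol w^*)$, and $B$ occurs. By Chebyshev's inequality and (5), $\Pr(|N-n|\ge2n\lambda)\le1/(4n\lambda^2)\le1/4$. Since $N$ is independent of $F$, we conclude from (9) that
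$$\tfrac34\Pr(F)\le\Pr(B)\le\tfrac23\delta,$$
so $\Pr(F)\le\delta$. Q.E.D.

> ² The point $\boldsymbol w^*$ is isolated in the compact set $V\cup\{\boldsymbol w^*\}$, so $J_k$ is continuous there and its minimisers form a non-empty compact set. The samples for which some minimiser lies in a given closed box form a closed set. Applying this to rational boxes, one coordinate at a time, shows that $\boldsymbol v_k$ is Borel measurable.
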